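\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\theta^*}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\mulow}{\underline{\mu}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\begin{document}

\begin{center}
{\LARGE\bf Semi-random designs and noisy sparse regression:\\[3pt]
Matching rates for efficient estimation}

\vspace*{.2in}
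Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $s$-sparse linear regression in which $m$ of the $n$ rows of the
design are random, the other rows are chosen by an oblivious adversary, and
all responses follow the linear model with independent noise of variance
$\sigma^2$. Up to logarithmic factors, exhaustive search has squared error
$\sigma^2s/m$ whatever rows are added. For $m\ll s^2$, known polynomial-time
methods guarantee only $\sigma^2\min\{1,sn/m^2\}$. We give a polynomial-time
estimator with squared error
\[
\sigma^2\min\Big\{1,\ \frac{sn}{m^2},\ \frac sm+\frac{s^3}{m^2}\Big\}.
\]
Its main step reduces the design to about $s^2$ rows, using a logarithmic
number of epochs of sampling and reweighting. In dimension $d\ge4s^2$, we prove
that this expression is, up to logarithmic factors, the exact rate for
statistical query algorithms with polynomially many queries. We also prove a
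corresponding bound for low-degree tests. The same results determine the rate
for sparse regression under an unknown covariate shift with bounded likelihood
ratio.
\end{abstract}

\section{Introduction}

Convex relaxations for sparse linear regression rest on a well-developed
theory. Given $m$ independent samples from a well-conditioned design in $d$
dimensions, the Lasso and the Dantzig selector estimate an $s$-sparse vector
with squared error $O(\sigma^2s\log d/m)$~\cite{CT07,BRT09}, which is
essentially the minimax rate~\cite{RWY11}. Data sets are often pooled from
several sources, however, and only an unidentified part of the design may be
well behaved. Semi-random models~\cite{BS95} describe this situation by letting
an adversary add $n-m$ rows to the $m$ random ones. The responses of the added
rows obey the same linear model, so these rows carry valid information. In
particular, best subset selection keeps its guarantee.

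Less is known about polynomial-time methods. Ignoring logarithmic factors, we
are aware of three guarantees. Kelner et al.~\cite{KLLST23}, who introduced
semi-random sparse recovery, give a nearly linear time algorithm whose squared
error is bounded by the mean square of the $m$ largest noise variables. This is
the appropriate bound for adversarial noise, but for Gaussian noise it is of
order $\sigma^2$, however large $m$ may be. The usual restricted eigenvalue
analysis~\cite{BRT09} gives $\sigma^2sn/m^2$, because every row contributes
noise while only $m$ rows are sure to contribute curvature. Finally, when
$m\gtrsim s^2$ the design satisfies the verifiable conditions of Juditsky and
Nemirovski~\cite{JN11}, which survive the addition of rows and yield the rate
$\sigma^2s/m$. Thus, when $m\ll s^2$ and $n$ is large, none of these results
gives an error that is small compared with the noise.

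The same issue arises under covariate shift, where the target law has a density
bounded by $\Lambda$ with respect to the sampling law. For kernel regression,
Ma et al.~\cite{MPW23} show that an efficient estimator attains the rate for
$n/\Lambda$ target samples without knowing the density. For sparse regression
with $n\ge d$, Pathak and Ma~\cite{PM24} show that the Lasso has a suboptimal
dependence on the smallest eigenvalue of the design, and that thresholded least
squares removes the loss. That remedy is unavailable in high dimensions.

These results leave a basic question open. How accurately can an efficient
algorithm estimate a sparse vector from a semi-random design with random noise?
We show that the answer is governed by the function
\begin{equation}\label{eq:rate}
\Psi(n,m,s):=\min\Big\{1,\ \frac{sn}{m^2},\ \frac sm+\frac{s^3}{m^2}\Big\}.
\end{equation}
We construct a polynomial-time estimator with squared error $\sigma^2\Psi$, up
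to logarithmic factors, against any adversary that chooses its rows without
seeing the random ones. The error is therefore small as soon as $m\gg s^{3/2}$,
and this threshold depends only logarithmically on the number of added rows. We
then show that $\sigma^2\Psi$ is both attainable and unimprovable in the
statistical query model~\cite{FGRVX17}. In that model, correctly labeled
additional data can raise the best attainable squared error by a factor of
about $\sqrt s$, and by no more.

Our estimator reweights the rows, as do earlier algorithms for semi-random
problems~\cite{CG18,KLLST23}. The difficulty is that the standard semidefinite
relaxation~\cite{AGJL07} needs about $s^2$ random rows to certify a restricted
eigenvalue, so it cannot recognize a good set of $m\ll s^2$ rows. We solve the
relaxation on a sample of about $s^2$ rows. If it fails to certify the sample,
its solution is a quadratic form that is small on most of the pool. The same
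form is large on most random rows \emph{outside} the sample, since it was
computed without them. Raising the sampling rates of such rows, in the manner
of Clarkson's reweighting algorithm~\cite{Clarkson95}, eventually collects most
of the random rows, even though the resulting set is never certified.

Our lower bounds use the hidden-direction method of Diakonikolas et
al.~\cite{DKS17}, with added rows drawn from a Gaussian law that has a sparse
negative spike. Such spikes were used to obtain $s^2$ sample-size barriers for
other regression problems by Brennan and Bresler~\cite{BB20}, Kelner et
al.~\cite{KKMR24} and Buhai et al.~\cite{BDT24}. The first of these papers also
shows that a semi-random adversary can move a computational threshold in
community recovery. Zhang et al.~\cite{ZWJ14} prove a worst-case computational
gap for prediction error in terms of the restricted eigenvalue. Our bounds
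concern parameter error, in a setting where noiseless recovery is easy.

\section{Problem set-up and description of the estimator}

We observe pairs $(x_i,y_i)\in\R^d\times\R$ linked by
\begin{equation}
y_i=\ip{x_i}{\opt}+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $n,d\ge2$. An unknown set $I$ of $m$ indices marks the \emph{planted}
rows, and the other rows are called \emph{added}. The estimator is given a
sparsity level $s\le d$, a noise level $\sigma$, a failure probability
$\delta\in(0,1)$, and constants $0<\kappa\le B$ that describe the planted rows.
It is not given $m$, $I$, or the law of the planted rows. We write
\begin{equation}\label{eq:params}
\nu:=B/\kappa,\qquad L:=\log(nd/\delta),\qquad M:=2^{22}\nu^4s^2L,\qquad
T:=2\lceil\log_2n\rceil+1 .
\end{equation}
The symbols $c,c_0$ denote universal constants, and $c$ may change from line to
line.

\subsection{Description of the estimator}

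Let $V:=\{i:\|x_i\|_\infty\le B\}$. A \emph{weighting} is a vector
$w\in[0,1]^n$ supported on $V$, and we identify subsets of $V$ with their
indicators. Define
\[
\Cone:=\{h\in\R^d:\|h\|_1\le4\sqrt s\,\|h\|_2\},\qquad
\Wset:=\Big\{W\succeq0:\ \operatorname{tr}W=1,\ \sum_{j,k}|W_{jk}|\le16s\Big\}.
\]
The restricted curvature of a weighting and its semidefinite relaxation are
\[
\mu(w):=\min_{h\in\Cone,\ \|h\|_2=1}\sum_iw_i\ip{x_i}{h}^2,\qquad
\mulow(w):=\min_{W\in\Wset}\sum_iw_i\,x_i^\top Wx_i .
\]
Since $hh^\top\in\Wset$ for unit vectors $h\in\Cone$, we have
$\mulow(w)\le\mu(w)$. We say that $W$ \emph{exposes} a vector $x$ if
$\|x\|_\infty\le B$ and $x^\top Wx\ge\kappa^2/2$.

The first stage of the estimator looks only at the design. Its aim is to find a
weighting with large curvature and small norm, and its main component is
Algorithm~\ref{alg:sieve}.

\begin{algorithm}[h]
\caption{Row sieve}\label{alg:sieve}
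\begin{algorithmic}
\STATE Set $p_{1,i}=\min\{1,M/n\}$ for $i\in V$, and $p_{1,i}=0$ for $i\notin V$.
\FOR{epoch $t=1,\dots,T$}
\STATE Draw independent $U_{t,i}$ uniformly from $(0,1)$, and set
$A_t=\{i:U_{t,i}\le p_{t,i}\}$.
\STATE Compute $W_t\in\arg\min_{W\in\Wset}\sum_{i\in A_t}x_i^\top Wx_i$.
\STATE Set $p_{t+1,i}=\min\{1,4p_{t,i}\}$ if $W_t$ exposes $x_i$, and
$p_{t+1,i}=p_{t,i}/2$ otherwise.
\ENDFOR
\STATE \textbf{Return} $A_1,\dots,A_T$ and $A:=A_1\cup\dots\cup A_T$.
\end{algorithmic}
\end{algorithm}

The minimizer $W_t$ is chosen by a fixed measurable rule that depends only on
the matrix $\sum_{i\in A_t}x_ix_i^\top$. In addition, for each power of two
$k\le n$, let $w^{(k)}$ maximize the concave function $\mulow$ over weightings
with $\|w\|_1\le k$. Let $\Fam$ consist of $V$, the sets $A_1,\dots,A_T,A$, and
the weightings $w^{(k)}$.

The second stage imposes a Dantzig selector constraint for every member of
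$\Fam$, so that we never have to decide which member is good. We let $\est$
minimize $\|\theta\|_1$ subject to
\begin{subequations}\label{eq:LP}
\begin{align}
\Big\|\sum_iw_ix_i\big(y_i-\ip{x_i}{\theta}\big)\Big\|_\infty
&\le B\sigma\|w\|_2\sqrt{8L}\qquad\text{for all }w\in\Fam,\label{eq:LPa}\\
\max_i|y_i-\ip{x_i}{\theta}|&\le\sigma\sqrt{8L},\label{eq:LPb}
\end{align}
\end{subequations}
with $\est=0$ if the constraints are infeasible. In total we solve $O(\log n)$
semidefinite programs and one linear program. Solving the former to additive
accuracy $\kappa^2/64$ changes only the constants below, so the estimator runs
in polynomial time.

\subsection{Conditions}

Our first condition specifies the power of the adversary.

\begin{assumption}[Oblivious adversary]\label{ass:obl}
The rows $(x_i)_{i\in I}$ are i.i.d.\ with law $P$, and they are independent of
the rows $(x_i)_{i\notin I}$.
\end{assumption}

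\noindent The added rows are otherwise arbitrary. They may depend on one
another, on $\opt$, on $P$, and on the description of the estimator. Our second
condition is a small-ball requirement~\cite{Mendelson15,LM17}, imposed with a
probability close to one.

\begin{assumption}[Planted law]\label{ass:ball}
For every unit vector $u\in\R^d$,
\[
P\big(|\ip{x}{u}|\ge\kappa\ \text{ and }\ \|x\|_\infty\le B\big)\ge0.99 .
\]
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
Given the design, the variables $\xi_i$ are independent and satisfy
$\E e^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
\end{assumption}

\subsection{Some examples}

\begin{example}[Gaussian and smoothed rows]
If $P=N(0,\Sigma)$, then Assumption~\ref{ass:ball} holds with
$\kappa=\sqrt{\lambda_{\min}(\Sigma)}/200$ and
$B^2=2\max_j\Sigma_{jj}\log(400d)$. Indeed, the two requirements fail with
probability at most $0.004$ and $0.005$, respectively. For $\Sigma=I_d$ we get
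$\nu^2=O(\log d)$. Similarly, if $x$ is any random vector in $[-1,1]^d$ plus an
independent $N(0,\eta^2I_d)$ vector, we may take $\kappa=\eta/200$ and
$B=1+\eta\sqrt{2\log(400d)}$.
\end{example}

\begin{example}[Covariate shift]\label{ex:shift}
Suppose that all $n$ rows are i.i.d.\ with an unknown law $Q$ such that
$dP/dQ\le\Lambda$. Then $Q=\Lambda^{-1}P+(1-\Lambda^{-1})Q'$ for some law $Q'$.
By the Chernoff bound, at least $n/(2\Lambda)$ rows come from the first
component, except with probability $e^{-n/(8\Lambda)}$. Conditionally on such
component labels, Assumption~\ref{ass:obl} holds with
$m=\lceil n/(2\Lambda)\rceil$.
\end{example}

\section{Main results and their consequences}

We first state the guarantee for our estimator, and then turn to the results
that show its rate to be optimal.

\subsection{Rates attained in polynomial time}

\subsubsection{Main theorem and remarks}

\begin{theorem}\label{thm:upper}
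Suppose that Assumptions~\ref{ass:obl}--\ref{ass:noise} hold and that
$m\ge c_0\nu^2sL$. With probability at least $1-\delta$, for every set $S$ of
$s$ coordinates,
\begin{equation}\label{eq:upper}
\|\est-\opt\|_2^2\le\frac{c\,\sigma^2L}{\kappa^2}
\min\Big\{1,\ \frac{\nu^2sn}{m^2},\
\frac{\nu^2s}{m}+\frac{\nu^6s^3L\log n}{m^2}\Big\}
+\frac{\|\opt_{S^c}\|_1^2}{s}.
\end{equation}
\end{theorem}

The last term vanishes when $\opt$ is supported on $S$. The following table
compares the squared errors in this case, for $n\ge s^3$. It omits the factor
$\sigma^2$, logarithms, and the dependence on $\kappa$ and $B$.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $s\ll m\ll s^{3/2}$ & $s^{3/2}\ll m\ll s^2$ & $m\gg s^2$\\
\hline
Earlier polynomial-time bounds & $1$ & $1$ & $s/m$\\
Theorem~\ref{thm:upper} & $1$ & $s^3/m^2$ & $s/m$\\
Statistical query lower bound & $1$ & $s^3/m^2$ & $s/m$\\
Exhaustive search & $s/m$ & $s/m$ & $s/m$\\
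\hline
\end{tabular}
\end{center}

\noindent The improvement in the middle column approaches a factor of $s$ as
$m$ approaches $s^2$. The distance from exhaustive search is greatest at
$m=s^{3/2}$, where it is a factor of $\sqrt s$.

\subsubsection{Some corollaries}

Combining Theorem~\ref{thm:upper} with Example~\ref{ex:shift} gives a guarantee
under covariate shift. We state it for a standard Gaussian target, for which
$\|\est-\opt\|_2^2$ is the excess prediction risk.

\begin{corollary}\label{cor:shift}
Suppose that the rows are i.i.d.\ with law $Q$, where $dP/dQ\le\Lambda$ for
$P=N(0,I_d)$. Suppose also that Assumption~\ref{ass:noise} holds, that $\opt$
is $s$-sparse, and that $n\ge c\Lambda sL^2$. With probability at least
$1-2\delta$,
\[
\|\est-\opt\|_2^2\le c\,\sigma^2L^6\min\Big\{1,\ \frac{\Lambda^2s}{n},\
\frac{\Lambda s}{n}+\frac{\Lambda^2s^3}{n^2}\Big\}.
\]
\end{corollary}

\noindent The estimator uses neither $Q$ nor $\Lambda$. If the likelihood ratio
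were known, rejection sampling followed by the Lasso would give the rate
$\Lambda s/n$. The lower bound below shows that, for statistical query
algorithms, not knowing the ratio has a polynomial cost.

The independence of the added rows from the planted ones is used in only one
step of the proof. This yields the following extension.

\begin{corollary}\label{cor:adaptive}
In Theorem~\ref{thm:upper}, allow the added rows to depend on the planted rows.
\begin{itemize}
\item[(a)] The bound~\eqref{eq:upper} holds with the third entry of the minimum
removed. If $m\ge M$, it holds with that entry replaced by $\nu^2s/m$.
\item[(b)] The bound~\eqref{eq:upper} holds as stated if the matrix of added
rows is selected from a list of at most $2^m$ matrices fixed in advance.
\end{itemize}
\end{corollary}

\subsection{Optimal rates for statistical query algorithms}

A statistical query algorithm accesses the law of $(x,y)$ through the oracle
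$\VSTAT(n)$, which models a sample of size $n$~\cite{FGRVX17}. Given a
measurable function $f$ with values in $[0,1]$ and mean $q$, the oracle returns
an arbitrary number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q$.

For a real number $m\in[1,n]$, let $\mathcal D(P,n,m,s)$ be the class of laws
under which $x\sim Q$ with $dP/dQ\le n/m$, and $y=\ip{x}{\opt}+\xi$. Here $\opt$
is $s$-sparse, and $\xi\sim N(0,\sigma^2)$ is independent of $x$, with
$\sigma>0$. We abbreviate $\Psi=\Psi(n,m,s)$.

\begin{theorem}\label{thm:sq}
\begin{itemize}
\item[(a)] Let $P=N(0,I_d)$ and $d\ge4s^2$, and let $r$ be an integer with
$1\le r\le s/2$. Suppose that, for every law in $\mathcal D(P,n,m,s)$ with
$\|\opt\|_2\le\sigma$ and every $\VSTAT(n)$ oracle, an algorithm achieves
\[
\|\est-\opt\|_2^2\le2^{-15}r^{-3}\sigma^2\Psi
\]
with probability at least $2/3$. Then it makes at least $\frac12d^{r/2-1}$
queries in the worst case.
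\item[(b)] Let $P$ satisfy Assumption~\ref{ass:ball}, and let
$m\ge c_0\nu^2s\log^2n$. There is a deterministic algorithm that, given
$(n,m,s,\kappa,B,\sigma)$ and a bound $R_1\ge\|\opt\|_2$, makes
$\mathrm{poly}(n,d)\log(2+\kappa R_1/\sigma)$ queries to $\VSTAT(n)$ and
achieves
\[
\|\est-\opt\|_2^2\le c\,\nu^6\kappa^{-2}(\log n)^4\,\sigma^2\Psi
\]
for every law in $\mathcal D(P,n,m,s)$.
\end{itemize}
\end{theorem}

For an algorithm with $d^{O(1)}$ queries, part (a) applies with a constant $r$.
For the Gaussian law, the two parts therefore identify the optimal rate up to
logarithmic factors, without any unproved hypothesis.

\subsection{A bound for low-degree tests}\label{sec:hard}

The laws behind Theorem~\ref{thm:sq}(a) also resist low-degree polynomials,
another standard model of efficient inference~\cite{KWB19}. To define these
laws, set
\begin{equation}\label{eq:hard}
N:=\min\Big\{n,\ \max\Big\{m,\frac{s^2}{32r^2}\Big\}\Big\},\qquad
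\beta:=\frac mN,\qquad
\varepsilon^2:=\min\Big\{\frac14,\ \frac{sN}{120\,rm^2}\Big\}.
\end{equation}
For an $s$-sparse unit vector $v$, let $\Prob_v$ be the law with
$\opt=\sigma\varepsilon v$ and
\[
x\sim\frac mn\,N(0,I_d)+\frac{N-m}{n}\,N\big(0,I_d-(1-\beta)vv^\top\big)
+\frac{n-N}{n}\,\delta_0 .
\]
This law belongs to $\mathcal D(N(0,I_d),n,m,s)$. The reference law $\Prob_0$
agrees with $\Prob_v$ on the event $\{x=0\}$. Given $x\ne0$, it draws
$x\sim N(0,I_d)$ and draws $y$ independently from the law
$\Prob_v(y\in\cdot\mid x\ne0)$, which does not depend on $v$.

\begin{theorem}\label{thm:ld}
Let $d\ge4s^2$ and $1\le r\le s/2$. Consider $2n$ independent observations,
drawn either from $\Prob_0$ (the null), or from $\Prob_v$ with
$v=\ind_S/\sqrt s$ for a uniformly random $s$-set $S$ (the alternative). Let
$f$ be square integrable under the null. Suppose that $f$ is a polynomial of
degree at most $r$ in the covariates once the responses and the set of zero
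rows are fixed. Then
\[
|\E_{\rm alt}f-\E_{\rm null}f|\le\frac{2s}{\sqrt d}\,\sqrt{\Var_{\rm null}(f)} .
\]
\end{theorem}

To relate this test to estimation, suppose that $\beta\le1/4$. (Otherwise
$\varepsilon^2\le s/m$, and there is no gap to explain.) An estimate with error
below $\sigma\varepsilon/2$, computed from the first $n$ observations, has a
direction $u$ with $\ip{u}{v}^2\ge3/4$. Among the remaining nonzero rows,
$\ip{x}{u}^2$ then has mean at most $0.6$, whereas under the null its mean is
one for every $u$. For large $m$, such an estimator thus gives a reliable test.
Theorem~\ref{thm:ld} shows that no polynomial of degree $r$ separates the two
hypotheses when $d\gg s^2$.

\section{Proofs of main results}

We first reduce Theorem~\ref{thm:upper} to finding one good weighting, and then
analyze the sieve. The lower bounds follow from a single correlation estimate.
The proofs of two technical lemmas and of Theorem~\ref{thm:sq}(b) are in the
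appendices. The standard concentration inequalities that we use can be found in
the book~\cite{BLM13}.

\subsection{Set-up and a general error bound}

\begin{proposition}\label{prop:lp}
Suppose that $\opt$ satisfies the constraints~\eqref{eq:LP}, and put$h=\est-\opt$. For any set $S$ of $s$ coordinates, either
$\|h\|_2^2\le\|\opt_{S^c}\|_1^2/s$, or $h\in\Cone$ and
\begin{equation}\label{eq:general}
\|h\|_2^2\le512\,sB^2\sigma^2L\,\frac{\|w\|_2^2}{\mu(w)^2}
\qquad\text{for all $w\in\Fam$ with $\mu(w)>0$.}
\end{equation}
\end{proposition}

\begin{proof}
From $\|\est\|_1\le\|\opt\|_1$ we get
$\|h_{S^c}\|_1\le\|h_S\|_1+2\|\opt_{S^c}\|_1$, and hence
$\|h\|_1\le2\sqrt s\|h\|_2+2\|\opt_{S^c}\|_1$. If the first alternative fails,
then $h\in\Cone$. Both $\est$ and $\opt$ satisfy~\eqref{eq:LPa}, so
\[
\mu(w)\|h\|_2^2\le\|h\|_1\Big\|\sum_iw_ix_i\ip{x_i}{h}\Big\|_\infty
\le4\sqrt s\,\|h\|_2\cdot2B\sigma\|w\|_2\sqrt{8L}.\qedhere
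\]
\end{proof}

We also need two properties of the planted rows, proved in
Appendix~\ref{app:planted}.

\begin{lemma}\label{lem:planted}
Suppose that Assumption~\ref{ass:ball} holds and that $m\ge c_0\nu^2sL$.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-m/50}$, for every $h\in\Cone$ there
are at least $3m/4$ indices $i\in I\cap V$ with
$|\ip{x_i}{h}|\ge\kappa\|h\|_2/2$.
\item[(b)] If $m\ge M$, then $\mulow(I\cap V)\ge\kappa^2m/2$ with probability
at least $1-2d^2e^{-4L}$.
\end{itemize}
\end{lemma}

\noindent On the event in part (a), every set $A'\subseteq V$ satisfies
\begin{equation}\label{eq:half}
|A'\cap I|\ge m/2\quad\Longrightarrow\quad\mu(A')\ge\kappa^2m/16 .
\end{equation}

\subsection{Analysis of the sieve}

We prove that the sieve draws few rows until it finds a certified set, and that
it draws most of the planted rows.

\begin{lemma}\label{lem:size}
For any fixed design, with probability at least $1-T(2d^2+1)e^{-4L}$, at least
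one of the following holds:
\begin{itemize}
\item[(i)] some $t$ satisfies $|A_t|\le2M$ and $\mulow(A_t)\ge\kappa^2M/32$;
\item[(ii)] $|A|\le2MT$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the epochs before $t$, and suppose that $\sum_ip_{t,i}\le M$. This
holds for $t=1$. Each entry of the matrix
\[
E_t:=\sum_i\big(\ind\{i\in A_t\}-p_{t,i}\big)x_ix_i^\top
\]
is a sum of independent centered variables. They are bounded by $B^2$ and have
total variance at most $B^4M$. By Bernstein's inequality, the entry has
absolute value at most $B^2(\sqrt{8ML}+8L/3)\le4B^2\sqrt{ML}$, except with
probability $2e^{-4L}$. In the same way, $|A_t|\le M+4\sqrt{ML}\le2M$ except
with probability $e^{-4L}$. On these events, the choice of $M$ gives
\[
\sup_{W\in\Wset}|\operatorname{tr}(E_tW)|\le64sB^2\sqrt{ML}=\kappa^2M/32 .
\]
If $\mulow(A_t)\ge\kappa^2M/32$, then (i) holds. Otherwise
$\sum_ip_{t,i}\,x_i^\top W_tx_i\le\kappa^2M/16$. All terms of this sum are
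nonnegative, so the rows exposed by $W_t$ have total rate at most $M/8$.
Consequently,
\begin{equation}\label{eq:budget}
\sum_ip_{t+1,i}\le4\cdot\frac M8+\frac M2=M,
\end{equation}
and the argument applies to the next epoch. If it continues through all $T$
epochs, then (ii) holds. A union bound completes the proof.
\end{proof}

The rate of a row depends only on that row and on the matrices $W_t$. Given any
sequence $W_1,\dots,W_{T-1}$, write $p_t(x)$ for the rate that the updates of
Algorithm~\ref{alg:sieve} assign to a row equal to $x$. We say that the
sequence \emph{saturates} $x$ if $p_t(x)=1$ for some $t\le T$.

\begin{lemma}\label{lem:saturate}
Under Assumption~\ref{ass:ball}, any fixed sequence of positive semidefinite
matrices of trace one saturates $x\sim P$ with probability at least $24/25$.
\end{lemma}

\begin{proof}
Let $W=\sum_k\lambda_ku_ku_k^\top$ be the spectral decomposition of one such
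matrix, and put
\[
Z:=\sum_k\lambda_k\,\ind\{|\ip{x}{u_k}|<\kappa\ \text{ or }\ \|x\|_\infty>B\}.
\]
Then $\E Z\le1/100$, and $Z\le1/2$ implies that $W$ exposes $x$. By Markov's
inequality, $W$ fails to expose $x$ with probability at most $1/50$. A second
application of Markov's inequality shows that, with probability at least
$24/25$, at least half of $W_1,\dots,W_{T-1}$ expose $x$.

On this event $\|x\|_\infty\le B$, so $p_1(x)\ge1/n$. If $x$ were not
saturated, the cap at one would never be applied. We would then have
$p_T(x)\ge n^{-1}4^{(T-1)/2}2^{-(T-1)/2}\ge1$, a contradiction.
\end{proof}

The matrices computed by the sieve do depend on the planted rows. The next
lemma handles this dependence by noting that a row has no effect on the run
until it is drawn.

\begin{lemma}\label{lem:capture}
Under Assumptions~\ref{ass:obl} and~\ref{ass:ball}, we have $|A\cap I|\ge m/2$
with probability at least $1-(2/5)^m$.
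\end{lemma}

\begin{proof}
Fix $J\subseteq I$. Consider a second run of the sieve, with the same
parameters and the same variables $U_{t,i}$, in which indices from $J$ are
never placed in $A_t$. Let $W_t^J$ be its matrices. They are functions of
$(U_{t,i})$ and $(x_i)_{i\notin J}$, and are therefore independent of
$(x_i)_{i\in J}$.

Suppose that $A\cap J=\emptyset$ in the original run. If the two runs have the
same matrices before epoch $t$, then they have the same rates in epoch $t$.
They therefore draw the same set $A_t$ and compute the same matrix. By
induction, $W_t=W_t^J$ for all $t$. A row with rate one is always drawn, so the
sequence $(W_t^J)$ saturates none of the rows indexed by $J$.

Given $(W_t^J)$, these rows are i.i.d.\ with law $P$.
Lemma~\ref{lem:saturate} thus yields
$\Prob(A\cap J=\emptyset)\le25^{-|J|}$. A union bound over the sets $J$ of size
$\lceil m/2\rceil$ gives $\Prob(|I\setminus A|\ge m/2)\le2^m25^{-m/2}$.
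\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The family $\Fam$ is determined by the design and the variables $U_{t,i}$.
Given these, each coordinate of $\sum_iw_ix_i\xi_i$ is sub-Gaussian with
parameter $B\sigma\|w\|_2$. Hence $\opt$ satisfies the
constraints~\eqref{eq:LP}, except with probability $(2d|\Fam|+2n)e^{-4L}$. We
intersect this event with those of Lemmas~\ref{lem:planted}, \ref{lem:size}
and~\ref{lem:capture}. Since $T\le2n$ and $|\Fam|\le4n$, the total failure
probability is at most
\[
12nd^2e^{-4L}+e^{-m/50}+(2/5)^m\le\delta
\]
when $c_0$ is large enough. By Proposition~\ref{prop:lp}, we may assume that
$h=\est-\opt$ lies in $\Cone$ and satisfies~\eqref{eq:general}. We treat the
three entries of the minimum in turn.

Constraint~\eqref{eq:LPb} gives $|\ip{x_i}{h}|\le2\sigma\sqrt{8L}$ for all $i$.
By Lemma~\ref{lem:planted}(a), it follows that
$\|h\|_2^2\le128\sigma^2L/\kappa^2$, which is the first entry.

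For $w=V$ we have $\|w\|_2^2\le n$, and $\mu(w)\ge\kappa^2m/16$
by~\eqref{eq:half}. Inequality~\eqref{eq:general} then gives the second entry.

For the third entry, suppose first that $m\ge M$, and let $k$ be the power of
two with $k\le m<2k$. The weighting $(k/m)\ind_{I\cap V}$ is feasible in the
definition of $w^{(k)}$. Lemma~\ref{lem:planted}(b) therefore gives
$\mu(w^{(k)})\ge\kappa^2k/2$, while $\|w^{(k)}\|_2^2\le k$.
Inequality~\eqref{eq:general} yields
$\|h\|_2^2\le c\sigma^2L\nu^2s/(\kappa^2m)$.

Now suppose that $m<M$. In case (i) of Lemma~\ref{lem:size}, take $w=A_t$. In
case (ii), take $w=A$, and apply Lemma~\ref{lem:capture} together
with~\eqref{eq:half}. In both cases $\|w\|_2^2\le2MT$ and
$\mu(w)\ge\kappa^2m/32$. Therefore
\[
\|h\|_2^2\le\frac{c\,sB^2\sigma^2L\,MT}{\kappa^4m^2}
\le\frac{c\,\sigma^2L}{\kappa^2}\cdot\frac{\nu^6s^3L\log n}{m^2},
\]
which completes the proof.

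\subsection{Proofs of Corollaries~\ref{cor:shift} and~\ref{cor:adaptive}}

For Corollary~\ref{cor:shift}, condition on the component labels as in
Example~\ref{ex:shift}. Then apply Theorem~\ref{thm:upper} with $\kappa=1/200$
and $\nu^2\le cL$.

For Corollary~\ref{cor:adaptive}, note that Lemma~\ref{lem:planted} involves
only the planted rows and that Lemma~\ref{lem:size} holds for every design.
Lemma~\ref{lem:capture} was used only for the third entry with $m<M$, which
proves part (a). For part (b), apply Lemma~\ref{lem:capture} to each matrix in
the list. A union bound replaces $(2/5)^m$ by $(4/5)^m$, and the rest of the
proof is unchanged.

\subsection{Proof of Theorem~\ref{thm:sq}(a)}

By rescaling we may take $\sigma=1$. We use the laws of
Section~\ref{sec:hard}, and write $\ell_v=d\Prob_v/d\Prob_0$. Let $H_k$ be the
Hermite polynomials that are orthonormal under $N(0,1)$. The following lemma is
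proved in Appendix~\ref{app:corr}.

\begin{lemma}\label{lem:corr}
There are functions $a_k$, not depending on $v$, such that
\begin{equation}\label{eq:hermite}
\ell_v(x,y)=1+\ind\{x\ne0\}\sum_{k\ge1}a_k(y)H_k(\ip{v}{x})
\qquad\text{in }L^2(\Prob_0).
\end{equation}
Moreover, $\E_0[(\ell_v-1)(\ell_{v'}-1)]=\chi(\ip{v}{v'})$, where
$\chi(\rho):=\sum_{k\ge1}\E_0[\ind\{x\ne0\}a_k(y)^2]\,\rho^k$ satisfies
\[
n\chi(r/s)\le1/4\qquad\text{and}\qquad n\chi(1)\le2s^3 .
\]
\end{lemma}

We first construct nearly orthogonal directions, using the polynomial designs
of Nisan and Wigderson~\cite{NW94}. By Bertrand's postulate, there is a prime
$p$ with $d/(2s)\le p\le d/s$. Since $d\ge4s^2$, we have $p\ge\sqrt d\ge2s$.
Identify $\{1,\dots,s\}\times\mathbb F_p$ with a set of coordinates. To each
polynomial of degree at most $r$ over $\mathbb F_p$, associate the indicator of
its graph over $\{1,\dots,s\}$, divided by $\sqrt s$. This gives a set
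$\mathcal V$ of $s$-sparse unit vectors with $|\mathcal V|\ge d^{(r+1)/2}$.
Distinct members satisfy $0\le\ip{v}{v'}\le r/s$, and hence $\|v-v'\|_2\ge1$.

Next we bound the effect of one query, following Feldman et
al.~\cite{FGRVX17}. Fix $f$, and put $q_v=\E_vf$ and $q_0=\E_0f$. Let
$\mathcal B$ be the set of $v\in\mathcal V$ for which $q_0$ is not a valid
answer. For $v\in\mathcal B$, the gap $\Delta_v=|q_v-q_0|$ exceeds both $1/n$
and $\sqrt{q_v(1-q_v)/n}$. Hence
\[
\Var_0(f)\le q_0(1-q_0)\le q_v(1-q_v)+\Delta_v\le2n\Delta_v^2 .
\]
We also have $\Delta_v=|\E_0[(\ell_v-1)(f-q_0)]|$. In particular,
$\Var_0(f)>0$ if $\mathcal B$ is nonempty. By the Cauchy--Schwarz inequality,
\[
|\mathcal B|^2\,\frac{\Var_0(f)}{2n}
\le\Big(\sum_{v\in\mathcal B}\Delta_v\Big)^2
\le\Var_0(f)\,\Big(|\mathcal B|\chi(1)+|\mathcal B|^2\chi(r/s)\Big).
\]
Lemma~\ref{lem:corr} now gives $|\mathcal B|\le4n\chi(1)\le8s^3$.

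Let the oracle for $\Prob_v$ return $q_0$ whenever this is valid. Fix the
internal randomness of an algorithm that makes at most $J$ queries. For all but
$8s^3J$ members of $\mathcal V$, the algorithm receives the answers $q_0$
throughout, and so returns one and the same vector.

Since $N\ge\min\{n,m+s^2\}/(64r^2)$, we have $\varepsilon^2\ge\Psi/(7680r^3)$.
Success therefore requires $\|\est-\varepsilon v\|_2<\varepsilon/2$, and a
fixed vector $\est$ achieves this for at most one $v\in\mathcal V$. Averaging
over $v$ and the internal randomness gives $\frac23|\mathcal V|\le8s^3J+1$.
Finally, $|\mathcal V|\ge16$ and $8s^3\le d^{3/2}$, so
$J\ge|\mathcal V|/(16s^3)\ge\frac12d^{r/2-1}$.

\subsection{Proof of Theorem~\ref{thm:ld}}

Let $\Pi$ be the orthogonal projection, under the null, onto the space of
functions allowed in the theorem. Let
$\bar\ell=\E_S\prod_{i\le2n}\ell_v(x_i,y_i)$ be the likelihood ratio. By the
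Cauchy--Schwarz inequality, it suffices to show that
$\|\Pi\bar\ell\|^2-1\le4s^2/d$.

Expand the product using~\eqref{eq:hermite}. The projection keeps exactly the
terms of total Hermite degree at most $r$. Hence
\[
\|\Pi\bar\ell\|^2=\E\,F_r(K/s),
\]
where $K=|S\cap S'|$ for two independent uniform $s$-sets, and $F_r$ is the
truncation at degree $r$ of the power series $(1+\chi(\rho))^{2n}$. This series
has nonnegative coefficients, and $F_r(0)=1$. For $K\ge1$,
Lemma~\ref{lem:corr} and the inequality $\log z\le z/e$ give
\[
F_r(K/s)\le\max\{1,K/r\}^r\,\big(1+\chi(r/s)\big)^{2n}\le e^{K/e+1/2}\le e^K .
\]
The mean of a convex function of a hypergeometric variable is at most its mean
under the corresponding binomial law~\cite[Theorem 4]{Hoeffding63}. Therefore
\[
\E e^K\le\big(1+(e-1)s/d\big)^s\le e^{2s^2/d}\le1+4s^2/d,
\]
where the last step uses $2s^2/d\le1/2$.

\section{Discussion}

We have identified the rate~\eqref{eq:rate} for noisy sparse regression with an
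oblivious semi-random design. It is attained in polynomial time, and it is
optimal for statistical query algorithms. The two sides have the same
explanation. An adversary can hide the planted rows among about $s^2$
uninformative ones, but a larger pool of uninformative rows has a detectable
covariance, and this can be used to thin it.

Our results have three limitations. First, the lower bounds concern statistical
queries and low-degree tests, and not all polynomial-time algorithms. Second,
Assumption~\ref{ass:ball} excludes some discrete laws, including the Rademacher
law. Third, for an adversary that sees the planted rows,
Corollary~\ref{cor:adaptive}(a) gives the rate~\eqref{eq:rate} only outside the
range $s^{3/2}\ll m\ll s^2\ll n$. We do not know whether such an adversary is
more powerful inside that range.

\appendix

\section{Proof of Lemma~\ref{lem:planted}}\label{app:planted}

Write $\tilde x=x\,\ind\{\|x\|_\infty\le B\}$.

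For part (a) we use the small-ball method~\cite{Mendelson15}. The function
$\varphi(z)=\min\{1,(2|z|/\kappa-1)_+\}$ is $(2/\kappa)$-Lipschitz, and it lies
between $\ind\{|z|\ge\kappa\}$ and $\ind\{|z|\ge\kappa/2\}$. Define
\[
Z:=\sup_{h\in\Cone,\ \|h\|_2=1}
\Big\{\E\varphi(\ip{\tilde x}{h})-\frac1m\sum_{i\in I}\varphi(\ip{\tilde x_i}{h})\Big\}.
\]
Let $\epsilon_i$ be independent random signs. Symmetrization, contraction, and
the maximal inequality for sub-Gaussian variables give
\[
\E Z\le2\cdot\frac2\kappa\cdot4\sqrt s\;
\E\Big\|\frac1m\sum_{i\in I}\epsilon_i\tilde x_i\Big\|_\infty
\le16\nu\sqrt{\frac{2s\log(2d)}{m}}\le\frac1{10}
\]
when $c_0$ is large. By the bounded differences inequality, $Z\le1/5$ except
with probability $e^{-m/50}$. Since $\E\varphi(\ip{\tilde x}{h})\ge0.99$, at
least $3m/4$ planted indices then satisfy $|\ip{\tilde x_i}{h}|\ge\kappa/2$.
These indices lie in $V$.

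For part (b), Assumption~\ref{ass:ball} implies that
$\E\tilde x\tilde x^\top\succeq0.99\kappa^2I_d$. By Hoeffding's inequality,
every entry of $m^{-1}\sum_{i\in I}\tilde x_i\tilde x_i^\top$ is within
$B^2\sqrt{8L/m}$ of its mean, except with probability $2d^2e^{-4L}$. For
$m\ge M$ and $W\in\Wset$, it follows that
\[
\frac1m\sum_{i\in I\cap V}x_i^\top Wx_i
\ge0.99\kappa^2-16sB^2\sqrt{8L/m}\ge\kappa^2/2 .
\]

\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}

The laws $\Prob_v$ and $\Prob_0$ agree on $\{x=0\}$. We therefore work
conditionally on $\{x\ne0\}$, an event of probability $N/n$. Put $z=\ip{v}{x}$.
Under $\Prob_v$, a variance $\gamma$ equals $1$ with probability $\beta$ and
equals $\beta$ otherwise. Given $\gamma$, we have $z\sim N(0,\gamma)$ and
$y=\varepsilon z+\xi$. The component of $x$ orthogonal to $v$ is standard
Gaussian and independent of $(z,y)$. Thus $\ell_v=g(z\mid y)/\phi(z)$, where
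$g$ is the conditional density of $z$ given $y$ and $\phi$ is the standard
normal density. Given $(\gamma,y)$, the variable $z$ is normal with mean and
variance
\[
\bar z=\frac{\gamma\varepsilon y}{1+\gamma\varepsilon^2},\qquad
\omega^2=\frac{\gamma}{1+\gamma\varepsilon^2}\in[4\beta/5,\,1].
\]

\paragraph{Square integrability.}
If $g_0$ is the density of $N(\bar z,\omega^2)$, a Gaussian integral gives
\[
\int\frac{g_0^2}{\phi}
=\frac{\exp\{\bar z^2/(2-\omega^2)\}}{\omega\sqrt{2-\omega^2}}
\le\frac{e^{\bar z^2}}{\omega}.
\]
Given $\gamma$, the variable $\bar z$ is centered normal with variance at most
$\varepsilon^2\le1/4$, so $\E e^{\bar z^2}\le\sqrt2$. Applying Jensen's
inequality to the mixture over $\gamma$, we obtain
\begin{equation}\label{eq:self}
\E_0[\ell_v^2\mid x\ne0]\le\sqrt2\,\sqrt{5/(4\beta)}\le2/\sqrt\beta .
\end{equation}
Expanding in $z$ now gives~\eqref{eq:hermite}, with
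$a_k(y)=\E_v[H_k(z)\mid y,\,x\ne0]$. For standard Gaussian $x$, we have
$\E[H_j(\ip{v}{x})H_k(\ip{v'}{x})]=\ind\{j=k\}\ip{v}{v'}^k$. This proves the
formula for the correlation. With $b_k:=\E[a_k(y)^2\mid x\neq0]$, it reads
$n\chi(\rho)=N\sum_{k\ge1}b_k\rho^k$.

\paragraph{The case $\beta=1$.}
Here $N=m$, and $(z,y)$ is Gaussian with squared correlation
$\varepsilon^2/(1+\varepsilon^2)$. Hence
$b_k=\{\varepsilon^2/(1+\varepsilon^2)\}^k$ and
$\sum_{k\ge1}b_k=\varepsilon^2$. For $\rho\in[0,1]$ we get
$n\chi(\rho)\le m\varepsilon^2\rho\le s\rho/(120r)$, which gives both claims.

\paragraph{The case $\beta<1$.}
Here $N\le s^2/(32r^2)$. By~\eqref{eq:self} and $m\ge1$, we have
$n\chi(1)\le2N^{3/2}\le2s^3$.

Hermite polynomials satisfy $|H_k(z)|\le e^{z^2/4}$ for all $k$ and
$z$~\cite{Indritz61}. Therefore
\[
b_k\le\E_v[H_k(z)^2\mid x\ne0]
\le\beta+(1-\beta)\,\E_{z\sim N(0,\beta)}e^{z^2/2}
=\beta+\sqrt{1-\beta}\le2 .
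\]
We need a sharper bound on $b_1$. Put
$\zeta(y)=\varepsilon^2y^2/\{2(1+\varepsilon^2)\}$. For either value of
$\gamma$, the density of $y$ is at least $\phi(y)/\sqrt{1+\varepsilon^2}$. For
$\gamma=1$, it equals this quantity times $e^{\zeta(y)}$. Hence
$\Prob(\gamma=1\mid y)\le\beta e^{\zeta(y)}$, and
\[
|a_1(y)|\le\varepsilon|y|\,\big(\Prob(\gamma=1\mid y)+\beta\big)
\le2\beta\varepsilon|y|\,e^{\zeta(y)} .
\]
Given $\gamma$, the response is centered normal with variance at most
$1+\varepsilon^2$. With $G\sim N(0,1)$, it follows that
\[
b_1\le4\beta^2\varepsilon^2(1+\varepsilon^2)\,\E[G^2e^{\varepsilon^2G^2}]
=\frac{4\beta^2\varepsilon^2(1+\varepsilon^2)}{(1-2\varepsilon^2)^{3/2}}
\le15\beta^2\varepsilon^2 .
\]
Using $r/s\le1/2$ and the definitions~\eqref{eq:hard}, we conclude that
\[
n\chi(r/s)\le\frac{15m^2\varepsilon^2r}{Ns}+\frac{4Nr^2}{s^2}
\le\frac18+\frac18 .
\]

\section{Proof of Theorem~\ref{thm:sq}(b)}

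The algorithm runs the sieve on the population, and then fits $\opt$ by
gradient steps over a sequence of shrinking $\ell_1$-balls. The second stage
follows the multi-epoch scheme of Agarwal et al.~\cite{ANW12}, with
thresholding between epochs as in Juditsky et al.~\cite{JKT23}.

\subsection{The sieve on the population}

In this appendix, set $M=\max\{m,2^{34}\nu^4s^2\}$, and replace $16s$ by
$2^{10}s$ in the definition of $\Wset$. We use the rate functions $p_t(x)$
introduced before Lemma~\ref{lem:saturate}.

Suppose that $n\E p_t(x)\le M$, which holds for $t=1$. Querying the positive
and negative parts of $p_t(x)x_jx_k/B^2$ determines each entry of
$\Gamma_t:=n\E[p_t(x)xx^\top]$ to within $2B^2\sqrt M$. This determines
$\operatorname{tr}(\Gamma_tW)$ to within $\kappa^2M/64$, uniformly over
$\Wset$. Let $W_t$ minimize the estimated value.

If that value is at least $\kappa^2M/32$, stop and set $w=p_t$. In this case
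$\operatorname{tr}(\Gamma_tW)\ge\kappa^2m/64$ on $\Wset$. Otherwise
$\operatorname{tr}(\Gamma_tW_t)\le\kappa^2M/16$, and the argument leading
to~\eqref{eq:budget} gives $n\E p_{t+1}(x)\le M$.

If no epoch stops, set $w=\max_{t\le T}p_t$. By Lemma~\ref{lem:saturate}, $w=1$
on a set of $P$-measure at least $0.96$. Since $nQ\ge mP$,
Assumption~\ref{ass:ball} gives $n\E[w(x)xx^\top]\succeq0.95\kappa^2mI_d$. In
either case, for all $h\in\R^d$,
\begin{equation}\label{eq:popsieve}
n\E w(x)\le MT\qquad\text{and}\qquad
n\E[w(x)\ip{x}{h}^2]\ge\frac{\kappa^2m}{64}
\Big(\|h\|_2^2-\frac{\|h\|_1^2}{2^{10}s}\Big).
\end{equation}

\subsection{Estimating means}

Let $\tau=\sigma\sqrt{2\log(2n)}$. Clipping $\xi$ to $[-\tau,\tau]$ changes the
law of $(x,y)$ by at most $1/n$ in total variation. From now on, expectations
refer to the clipped model, in which the noise is still centered and
independent of $x$.

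If a query has mean $q$ in this model, the answer $\hat q$ satisfies
$|\hat q-q|\le3\max\{1/n,\sqrt{q/n}\}$. It follows that $(\hat q-3/n)_+$ is
within $6\sqrt{q/n}$ of $q$. Indeed, this is immediate for $q>1/n$, and for
$q\le1/n$ the corrected answer lies in $[0,q]$.

For a real function with $|f|\le H$ almost surely, we use dyadic layers, as in
Feldman~\cite{Feldman17}. Put $K=\lceil2\log_2n\rceil$ and $u_k=2^{-k}H$. For
$k=1,\dots,K$ and both signs, query $\min\{1,(\pm f-u_k)_+/u_k\}$. Its mean is
at most $\E f^2/u_k^2$. Multiplied by $\pm u_k$, these functions sum to $f$ up
to an error of $u_K\le H/n^2$. We thus obtain an estimate of $\E f$, which we
may clip to $[-H,H]$, with error at most
\begin{equation}\label{eq:mean}
\Omega\sqrt{\E f^2/n}+H/n^2,\qquad\text{where }\Omega:=12K .
\end{equation}

\subsection{Three scores}

Let $w$ be a function with values in $[0,1]$ that vanishes when
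$\|x\|_\infty>B$, and let $|\psi(z)|\le|z|$. With $h=\theta-\opt$, define
\[
g(\theta):=\E\big[w(x)\psi(\ip{x}{\theta}-y)\,x\big],\qquad
G(\theta):=n\ip{g(\theta)}{h}.
\]
We say that $(w,\psi)$ is an $(N_0,e_0)$-\emph{score} if, for all $\theta$, we
have $G(\theta)\ge0$ and
\begin{equation}\label{eq:score}
G(\theta)\ge\frac{\kappa^2m}{64}\Big(\|h\|_2^2-\frac{\|h\|_1^2}{2^{10}s}-e_0^2\Big),
\qquad
n\E\big[w(x)^2\psi(\ip{x}{\theta}-y)^2\big]\le G(\theta)+\tau^2N_0 .
\end{equation}
For $\psi(z)=z$, we have $G(\theta)=n\E[w(x)\ip{x}{h}^2]$, and the second
inequality holds with $N_0=n\E w(x)$. Hence the weight in~\eqref{eq:popsieve}
gives an $(MT,0)$-score. By Assumption~\ref{ass:ball}, the weight
$\ind\{\|x\|_\infty\le B\}$ gives an $(n,0)$-score.

For the third score, take the latter weight and
$\psi(z)=\operatorname{sign}(z)(|z|-\tau)_+$. Put $a=\ip{x}{h}$. Since
$|\xi|\le\tau$, the number $\psi(a-\xi)$ is zero or has the sign of $a$, and
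its absolute value lies between $(|a|-2\tau)_+$ and $|a|$. Thus
$\psi(a-\xi)^2\le a\psi(a-\xi)$, and
\[
G(\theta)\ge0.99\,m\,\kappa\|h\|_2\big(\kappa\|h\|_2-2\tau\big)_+
\ge0.49\,m\big(\kappa^2\|h\|_2^2-4\tau^2\big)_+ .
\]
This is a $(0,2\tau/\kappa)$-score.

\subsection{Convergence over epochs}

Fix a score. Suppose that we have an $s$-sparse vector $\theta^0$ with
$\|\theta^0-\opt\|_2\le R$. Initially, $\theta^0=0$ and $R=R_1$. The
$\ell_1$-ball of radius $\sqrt{2s}\,R$ around $\theta^0$ contains $\opt$, and
its $\ell_1$-diameter is $D=\sqrt{8s}\,R$. On this ball, each coordinate of
$g(\theta)$ is the mean of a function bounded by $H=B(BD+\tau)$. Let
$\hat g(\theta)$ be its estimate from~\eqref{eq:mean}.

Run $J=dn^4$ steps of projected gradient descent on the ball, using $\hat g$
and the step size $D/(H\sqrt{dJ})$. For a convex domain of Euclidean diameter
at most $D$ and vectors of Euclidean norm at most $H\sqrt d$, the average
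regret of this method is at most $DH\sqrt{d/J}$~\cite{Zinkevich03}. That is,
\[
\frac1J\sum_{j=1}^J\ip{\hat g(\theta^j)}{\theta^j-\opt}\le\frac{DH}{n^2}.
\]
Let $\bar G$ be the average of the values $G(\theta^j)$. Combining the last
display with~\eqref{eq:mean}, \eqref{eq:score} and Jensen's inequality gives
\[
\bar G\le DB\Omega\sqrt{\bar G+\tau^2N_0}+2DH/n .
\]
Hence $\bar G\le c\,(D^2B^2\Omega^2+DB\Omega\tau\sqrt{N_0}+\tau^2)$. By the
first inequality in~\eqref{eq:score}, the average iterate $\bar\theta$
satisfies
\[
\|\bar\theta-\opt\|_2^2\le\frac{R^2}{128}+e_0^2
+\frac{c}{\kappa^2m}\Big(sR^2B^2\Omega^2+RB\Omega\tau\sqrt{sN_0}+\tau^2\Big).
\]
Since $m\ge c_0\nu^2s\log^2n$, the right side is at most $R^2/16$ whenever
\[
R^2\ge R_*^2:=c\,\Big(e_0^2+\frac{\tau^2}{\kappa^2}\cdot
\frac{\nu^2\Omega^2sN_0}{m^2}+\frac{\tau^2}{\kappa^2m}\Big)
\]
for a large enough constant $c$. A nearest $s$-sparse vector to $\bar\theta$ is
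then within $2\|\bar\theta-\opt\|_2\le R/2$ of $\opt$. We use it to start the
next epoch, with radius $R/2$.

After $O(\log n+\log(2+\kappa R_1/\sigma))$ epochs, the error is at most $R_*$.
The algorithm uses whichever of the three scores has the smallest value of
$R_*$. We have $\tau^2\le c\sigma^2\log n$, $\Omega\le c\log n$,
$MT\le c\nu^4(m+s^2)\log n$ and $1/m\le\Psi$. The smallest value therefore
satisfies $R_*^2\le c\,\nu^6\kappa^{-2}(\log n)^4\sigma^2\Psi$, as claimed.

\end{document}
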